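# Structural Stability and Rigidity in Additive Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—Structural stability is characterized for dissipative, saturating dynamical systems with nondegenerate additive Brownian noise. The class contains the additive signal Hebb versions of the *random adaptive bidirectional associative memory* (RABAM). Two systems are equivalent if a random homeomorphism matches their trajectories for the same noise path and the same clock. The *stochastic stability theorem* says that a system is equivalent to all its small perturbations, fixed or random, if and only if its top Lyapunov exponent is negative. It is then equivalent to a linear leak. The instability proof needs random perturbations only at exponent zero. The *real-time rigidity theorem* treats positive exponents. If the Jacobians share no proper nonzero invariant subspace, then the only fixed drifts equivalent to the given one, without knowledge of future noise, are its translates. Both alternatives occur in Hebbian learning. A network with strictly increasing signals and nondegenerate equilibria is structurally stable in weak noise, with no transversality hypothesis. A ten-neuron network with staircase signals and fast, noisy synapses is chaotic, rigid, and structurally unstable on an open set of parameters.

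## I. STRUCTURAL STABILITY IN NETWORKS, MANIFOLDS, AND NOISE

When do two noisy networks behave in the same way? Will a chip with slightly wrong gains still do what its design does? Does noise hide such errors or expose them? Can noise alone make a convergent learning system fragile?

Kosko [17] asked whether unsupervised learning is structurally stable. He proposed the stochastic calculus as a way around transversality arguments. His RABAM model adds Brownian noise to each neuron and synapse of a Cohen–Grossberg network [8] that learns. His stability argument follows the expected Lyapunov function. It omits Itô's second-order term, and it does not compare the flows of two neighboring systems. Structural stability requires that comparison.

The noise-free problem has a classical answer. Palis and Smale [24] proposed hyperbolicity and transversality as the criterion. Mañé [22] and Hayashi [13] proved their necessity for $C^1$ perturbations. Hess and Morris [14] apply the deterministic theory to associative memories and their zero-noise limits.

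Less is known at a fixed noise level. There are classifications of linear random systems [2], [9], local linearization theorems [7], and persistence theorems for hyperbolic sets under uniformly small random perturbations [20]. Brownian noise is not uniformly small. On the circle, rotation numbers obstruct equivalence, an observation we recall as Baxendale's.

The closest work concerns synchronization. Crauel and Flandoli [10] showed that additive noise can collapse an attractor to one random point. Flandoli, Gess, and Scheutzow [11] derived such collapse from a negative Lyapunov exponent and the saturation condition used below. We use their idea. We know of no earlier necessary and sufficient condition for structural stability in this class, and no earlier rigidity theorem for it.

Section III shows that the sign of the top exponent decides structural stability for dissipative, saturating systems with nondegenerate additive noise. Section IV proves rigidity for equivalences that use only past noise. Sections V and VI return to additive Hebbian networks. There Kosko's conclusion holds for weak noise and almost every input, but fails in general.

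## II. SATURATING DIFFUSIONS AND THEIR PERTURBATIONS

We study

$$dz=f(z)\,dt+\Sigma\,dB,\qquad z\in R^d, \tag{1}$$

where $f$ is smooth, $\Sigma$ is invertible, and $B$ is a standard Brownian motion. The field $f$ is *dissipative* if, for positive constants $c,C,q$,

$$\langle f(z),z\rangle\le C-c|z|^2,\quad |f(z)|\le C(1+|z|),\quad |Df|+|D^2f|\le C(1+|z|)^q. \tag{2}$$

It is *saturating* if there are balls of arbitrarily large radius on which

$$\langle Df(z)v,v\rangle\le -c|v|^2\quad\text{for all }v. \tag{3}$$

Any fixed inner product may be used.

A dissipative system has a unique stationary law $\rho$. This law has all moments and a positive continuous density, and the stationary solution $Z_t$ is mixing [16]. Equation (1) can be solved path by path. It defines diffeomorphisms $\varphi_{s,t}$ from states at time $s$ to states at time $t$.

On a finite time interval, trajectories are bounded by a multiple of $1+|z|+\sup|B|$. Gronwall's inequality bounds $\ln^+$ of the first two derivatives of $\varphi_{s,t}$ and its inverse by a power of that quantity. This supplies the integrability needed below. The *top Lyapunov exponent* is the almost sure and $L^1$ limit

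$$\lambda=\lim_{t\to\infty}\frac1t\ln\|D\varphi_{0,t}(Z_0)\|. \tag{4}$$

We call the system *chaotic* if $\lambda>0$.

### A. Hebbian Networks

Place neurons at the vertices of a finite connected simple graph with at least one edge. Place a synapse $m_{ij}=m_{ji}$ on each edge. A *Hebbian network* is

$$dx_i=\Big[-a_ix_i+\sum_{j\sim i}m_{ij}S_j(x_j)+I_i\Big]dt+\sigma_i\,dB_i, \tag{5}$$

$$dm_{ij}=\big[-b_{ij}m_{ij}+\eta_{ij}S_i(x_i)S_j(x_j)+J_{ij}\big]dt+\sigma_{ij}\,dB_{ij}. \tag{6}$$

The constants $a_i,b_{ij},\eta_{ij},\sigma_i,\sigma_{ij}$ are positive. The signal functions are smooth, nonconstant, and nondecreasing, with $S_i,S_i',S_i''$ bounded. A complete bipartite graph with $J=0$ gives the additive signal Hebb RABAM.

Hebbian networks are dissipative and saturating in the norm $(|x|^2+w|m|^2)^{1/2}$ for large $w$. The decay terms absorb the cross terms of size $|x||m|$, which gives (2). For (3), center a ball at $m=0$ and let all activations of the center tend to infinity. Then $S_i'\to0$ uniformly on the ball. The Jacobian tends to a triangular matrix that contracts in the same norm.

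### B. Equivalence and Structural Stability

A perturbation may itself fluctuate. An *environment* is an ergodic measure-preserving flow $\theta_t$ on a probability space $\Omega$, with a filtration $\mathcal F_t=\theta_t^{-1}\mathcal F_0$. It carries a two-sided Brownian motion whose increments are shifted by $\theta_t$. Increments before $t$ are $\mathcal F_t$-measurable, and later increments are independent of $\mathcal F_t$. The *Wiener environment* contains only $B$. The path space of $Z$ is another environment.

A *random field* is a jointly measurable adapted drift $g_t(z)=g(\theta_t\omega,z)$, smooth in $z$, that obeys (2) with nonrandom constants. It is *fixed* if it does not depend on $\omega$.

We write $g^k\to f$ if the fields share the constants in (2), and $g_0^k\to f$ in probability in the $C^1$ norm on each compact set. Gronwall's inequality then gives the same convergence of their flows, uniformly on bounded time intervals.

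Let $f$ and $g$ have flows $\varphi$ and $\psi$, driven by the same $\Sigma B$. An *equivalence* is a random homeomorphism $h_0$ of $R^d$ whose shifts $h_t=h_0\circ\theta_t$ satisfy, almost surely for each $t$,

$$h_t\circ\varphi_{0,t}=\psi_{0,t}\circ h_0. \tag{7}$$

This is the usual conjugacy of random dynamical systems [2]. The field $f$ is *structurally stable* if, in every environment, $g^k\to f$ implies that $g^k$ is equivalent to $f$ for all large $k$.

## III. RANDOM ATTRACTORS AND THE STOCHASTIC STABILITY THEOREM

We first find one moving ball that traps all fields with given constants in (2). Subtracting an Ornstein–Uhlenbeck process is a standard device [15].

Let $O_t$ be the stationary solution of $dO=-O\,dt+\Sigma\,dB$. Then $y=z-O$ obeys $\dot y=g_t(y+O)+O$. By (2) and Young's inequality, there are constants $\kappa,C'>0$ with

$$\frac{d}{dt}|y|^2\le-2\kappa|y|^2+p_t,\qquad p_t=C'(1+|O_t|^2).$$

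Define

$$R_t^2=2\int_{-\infty}^te^{-\kappa(t-s)}p_s\,ds,\qquad r_t=\frac{|z_t-O_t|^2}{R_t^2}.$$

Whenever $r_t\ge1/2$,

$$\frac{d}{dt}\ln r_t\le-2\kappa+\frac{p_t}{|y|^2}+\kappa-\frac{2p_t}{R_t^2}\le-\kappa. \tag{8}$$

So the closed balls $K_t$ with center $O_t$ and radius $R_t$ are forward invariant. Their centers and radii have all moments, and their radii are bounded below. The *attractor* is

$$A_t=\bigcap_{s\le t}\varphi_{s,t}(K_s).$$

It is nonempty, compact, adapted, and invariant, and it lies in the interior of $K_t$.

An equivalence is *real-time* if its restriction to some $\mathcal F_0$-measurable ball, with $A_0$ in its interior, is $\mathcal F_0$-measurable.

### A. Attractor Lemma

*Every stationary solution lies in the attractor, and equivalences map attractors onto attractors. Any two fields with one-point attractors are real-time equivalent.*

*Proof.* By (8), a trajectory outside the attractor has $r_t\to\infty$ as $t\to-\infty$. A stationary sequence of finite random variables cannot tend to infinity. Hence every stationary solution, and every stationary invariant compact set, lies in the attractor. Apply this to $h_t(A_t)$, and then to the inverse equivalence.

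By (8) again, each trajectory outside the attractor crosses the boundary of $K_t$ exactly once. Suppose $A_0=\{a_0\}$. For real $\tau$ and unit vectors $u$, put

$$\Phi_0(e^\tau u)=\varphi_{\tau,0}(O_\tau+R_\tau u),\qquad \Phi_0(0)=a_0. \tag{9}$$

This is a bijection of $R^d$ that is continuous away from zero. It sends the ball of radius $e^{-T}$ onto $\varphi_{-T,0}(K_{-T})$, which shrinks to $a_0$. So it is continuous at zero too. It is a homeomorphism by invariance of domain.

Its shifts satisfy $\varphi_{0,t}\Phi_0(v)=\Phi_t(e^{-t}v)$. It maps the unit ball onto $K_0$, and uses only the past there. For two fields, choose common constants and take $h_0=\Phi_0^g\circ(\Phi_0^f)^{-1}$. Q.E.D.

We shall use a *recurrence principle*. If $\operatorname{diam}A_{t+jT}\to0$ with positive probability as $j\to\infty$, then $A_0$ is almost surely a point. Indeed, Poincaré recurrence makes the diameter zero with positive probability, and this event is invariant.

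Next we shift the exponent without moving the stationary solution. In the environment of $Z$, define

$$g_t^\varepsilon(z)=f(z)+\varepsilon\beta(z-Z_t),\qquad \beta(v)=\frac{v}{\sqrt{1+|v|^2}}. \tag{10}$$

Then $Z$ solves the perturbed equation, with top exponent $\lambda+\varepsilon$. Collapse at $\varepsilon=0$ is due to [11], and we adapt that argument.

### B. Collapse Lemma

*Let $f$ be dissipative and saturating. If $\varepsilon\le0$ and $\lambda+\varepsilon<0$, the attractor of $g^\varepsilon$ is one point. If $\lambda+\varepsilon>0$, it is not.*

*Proof.* Consider the first case. Choose $T$, and then $\delta_1$, so that the Lipschitz constant $\ell$ of the time-$T$ map on the $\delta_1$-ball about $Z_0$ has $E\ln\ell<0$. The products of successive shifts of $\ell$ tend to zero. So for some $\delta>0$, with positive probability, the images of the $\delta$-ball about $Z_0$ shrink to a point along the times $jT$.

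This event depends only on the path of $Z$ from time zero on. Hence there is a bounded set $U$ of positive volume such that the event has positive probability from each starting point in $U$.

Let $\Delta_t=\max_{z\in A_t}|z-Z_t|$. Choose $r$ so that $U$ lies in the $r$-ball about zero and $P(|Z_0|\le r,\ \Delta_0\le r)>0$. Let (3) hold on the ball of radius $2r+1$ about $z^*$. Let $\Lambda$ bound $|Df|$ for $|z|\le|z^*|+3r+1$, and put $\tau=(\ln2)/\Lambda$.

For $s>0$, require that $Z$ satisfy three conditions:

1) $|Z_t|\le|z^*|+r+1$ on $[0,s+2\tau]$;
2) $|Z_t-z^*|\le1$ on $[\tau,s+\tau]$;
3) $Z_{s+2\tau}\in U$.

By Girsanov's theorem this has positive probability, given $\mathcal F_0$, when $|Z_0|\le r$. The difference $v=z-Z$ obeys

$$\dot v=f(Z+v)-f(Z)+\varepsilon\beta(v).$$

The last term cannot increase $|v|$. Thus $\Delta_0\le r$ gives in turn

$$\Delta_\tau\le2r,\qquad \Delta_{s+\tau}\le2re^{-cs},\qquad \Delta_{s+2\tau}\le4re^{-cs}<\delta$$

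for large $s$. The Markov property and the recurrence principle finish the first case.

For the second case, apply Ruelle's local stable manifold theorem [26] to the inverse maps. It requires integrability of $\ln^+$ of their local $C^2$ norms. When an exponent along $Z$ is positive, it gives a point $z\ne Z_0$ whose backward trajectory approaches $Z$ at integer times. Along that trajectory $r_t$ does not tend to infinity. So $z\in A_0$. Q.E.D.

### C. Stochastic Stability Theorem

*A dissipative, saturating system (1) is structurally stable if and only if $\lambda<0$. More precisely:*

1) *If $\lambda<0$ and $g^k\to f$, then for large $k$ there are real-time equivalences $h^k$ from $f$ to $g^k$. They tend to the identity in probability, uniformly on compact sets. Also, $f$ is real-time equivalent to the leak $-z$.*

2) *If $\lambda=0$, the random fields $g^\varepsilon$ and $g^{-\varepsilon}$ in (10) are inequivalent for every $\varepsilon>0$.*

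3) *If $\lambda>0$, the fixed fields $f_s(z)=sf(sz)$, with $s>0$ and $s^2$ rational, are pairwise inequivalent in the Wiener environment.*

*Parts 2) and 3) exclude all equivalences, including those that use future noise.*

*Proof.* Since $g^{\pm\varepsilon}\to f$ as $\varepsilon\to0$ and $f_s\to f$ as $s\to1$, the three parts imply the first assertion.

*1) Negative exponent.* By the collapse lemma, the attractor of $f$ is a point $a_t$. It is a function of the past increments of $B$, so it is available in every environment. It is the stationary solution.

Use the same balls $K_t$ for $f$ and all $g^k$. For each $T$,

$$A_0^k\subset\varphi^k_{-T,0}(K_{-T}). \tag{11}$$

Let $k\to\infty$ and then $T\to\infty$. This shows that $A_0^k\to\{a_0\}$ in probability in Hausdorff distance.

Now fix $T$ with $E\ln\|D\varphi_{0,T}(a_0)\|<0$. Let $\ell_k$ be the maximum of $\|D\varphi_{0,T}^k\|$ on the convex hull of $A_0^k$. Then $\ell_k\to\|D\varphi_{0,T}(a_0)\|$ in probability. The hull lies in $K_0$, so

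$$|\ln\ell_k|\le C\int_0^T(1+|O_t|+R_t)^q\,dt.$$

Dominated convergence gives $E\ln\ell_k<0$ for large $k$. Also $\operatorname{diam}A_T^k\le\ell_k\operatorname{diam}A_0^k$. The ergodic theorem and the recurrence principle make $A_0^k$ a point. The attractor lemma supplies $h^k=\Phi^k\circ\Phi^{-1}$. It also applies to the leak, whose attractor is $\{O_t\}$.

By (9), $\Phi^k\to\Phi$ in probability, uniformly on $e^{-T}\le|v|\le e^T$. On $|v|\le e^{-T}$, the values of $\Phi^k$ lie in the right side of (11), which is near $a_0$ for large $T$ and then large $k$. So $h^k$ tends to the identity as claimed.

*2) Zero exponent.* The attractor of $g^{-\varepsilon}$ is a point. The attractor of $g^\varepsilon$ is not.

*3) Positive exponent.* Consider the flow $(\omega,z)\mapsto(\theta_t\omega,\varphi_{0,t}z)$ and its invariant probability measures with Wiener marginal. Each has a *fiber entropy*, the entropy of the time-one map conditional on $\omega$ [21]. Let $\mathcal H(f)$ be the supremum of these entropies. An equivalence matches the invariant measures isomorphically over $\Omega$. So it preserves $\mathcal H$.

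First, $\mathcal H(f)<\infty$. Every invariant measure is carried by the attractor. Let $\ell$ be the Lipschitz constant of $\varphi_{0,1}$ on the unit neighborhood of $K_0$. Partition $R^d$ into small dyadic cubes. The image of a cube that meets $K_0$ meets at most $(2+\sqrt d\,\ell)^d$ cubes. The entropy rate of the partition is therefore at most $d\,E\ln(2+\sqrt d\,\ell)$. This is finite and independent of the measure and the mesh. Refining the mesh gives the same bound for $\mathcal H(f)$.

Second, $\mathcal H(f)>0$. We use Pesin's formula for independent random diffeomorphisms [18], [21], proved on $R^d$ by Biskamp [4]. It assumes an absolutely continuous stationary law and logarithmic integrability of the local first and second derivatives of the maps and their inverses. It says that the fiber entropy of the stationary solution is the sum of its positive exponents. The hypotheses hold by Section II. So $\mathcal H(f)\ge\lambda$.

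Last, if $z_t$ solves (1), then $s^{-1}z_{s^2t}$ solves the equation with drift $f_s$, the same $\Sigma$, and the Brownian motion $s^{-1}B_{s^2t}$. The power rule for entropy gives $\mathcal H(f_s)=s^2\mathcal H(f)$ for rational $s^2$. These numbers are distinct. Q.E.D.

If $f$ is a Hebbian network, so is $f_s$. Only its constants and the scales of its signal functions change.

## IV. CHAOS AND THE REAL-TIME RIGIDITY THEOREM

Entropy supplies one invariant of a chaotic system, and we changed it by rescaling time. Could everything else about the system still be flexible? For real-time equivalence the answer is no.

Call a linear subspace *invariant* if every $Df(z)$ maps it into itself. Its exponent is (4) with the derivative restricted to it. Call $f$ *irreducible* if only $0$ and $R^d$ are invariant.

Let $V$ be the sum of all invariant subspaces with nonpositive exponent, and let $\pi$ be the orthogonal projection onto $V^\perp$. Since $\pi Df$ vanishes on $V$, the vector $\pi f(z)$ depends only on $\pi z$. So $\pi Z$ solves its own dissipative equation, which we call the *core*. The core is nontrivial exactly when $\lambda>0$. An irreducible chaotic system is its own core.

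The core has no nonzero invariant subspace with nonpositive exponent. The preimage of such a subspace would enlarge $V$, because the top exponent of a block triangular cocycle is the larger of the exponents of its diagonal blocks [12].

Two lemmas are needed. The first is a diffusion version of a familiar test for constancy [5].

### A. Constancy Lemma

*Let $Z$ be the stationary solution of a dissipative system. If $F$ is locally integrable and $E|F(Z_t)-F(Z_0)|=o(\sqrt t)$ as $t\to0$, then $F$ is constant almost everywhere.*

*Proof.* Fix a ball $U$. By the standard small-time bound for elliptic diffusions, the density of $(Z_0,Z_t)$ is at least a constant times $t^{-d/2}$ when $x\in U$ and $|y-x|\le\sqrt t$. Hence

$$t^{-(d+1)/2}\int_U\int_{|y-x|\le\sqrt t}|F(y)-F(x)|\,dy\,dx\to0.$$

Up to a constant, this bounds the $L^1(U)$ norm of the gradient of $F$ mollified at scale $\sqrt t$. So the distributional gradient of $F$ vanishes. Q.E.D.

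The second lemma combines constancy with the nonrandom subspaces of Furstenberg and Kifer [12]. Put

$$\gamma_T(z)=\min_{|v|=1}E\ln|D\varphi_{0,T}(z)v|.$$

### B. Expansion Lemma

*If a dissipative system has no nonzero invariant subspace with nonpositive exponent, then*

$$\int\gamma_T\,d\rho>0\quad\text{for some }T. \tag{12}$$

*Condition (12) implies $\lambda>0$ and persists under small fixed perturbations.*

*Proof.* Let $W(z)$ be the subspace of vectors $v$ for which $\limsup t^{-1}\ln|D\varphi_{0,t}(z)v|\le0$ almost surely. The Markov property gives

$$D\varphi_{0,t}(Z_0)W(Z_0)\subset W(Z_t).$$

The dimensions have the same law, so equality holds. The orthogonal projector $F(z)$ onto $W(z)$ therefore satisfies

$$|F(Z_t)-F(Z_0)|\le2\int_0^t|Df(Z_s)|\,ds.$$

By the constancy lemma, $W(z)$ equals a fixed subspace $W$ almost everywhere. Differentiating $D\varphi_{0,t}W=W$ at zero shows that $W$ is invariant. Its exponent is nonpositive. So $W=0$.

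Suppose (12) fails for every $T$. Start at $Z_0$ with a measurably chosen minimizing unit vector. Average the law of the state and unit tangent vector over $[0,T]$. These laws all have state marginal $\rho$. A subsequence therefore converges, as $T\to\infty$, to a stationary law $\nu$.

The derivative of the logarithmic length is $\langle Df(z)v,v\rangle$, where $v$ is the unit tangent vector. Its integral against $\nu$ is nonpositive. The same holds for some ergodic component, whose state marginal is again $\rho$. The ergodic theorem then puts a unit vector in $W(z)$ for almost every $z$. This is a contradiction.

By the Markov property, (12) gives $\lambda\ge T^{-1}\int\gamma_T\,d\rho$. If fixed fields $g^k$ tend to $f$, their stationary laws converge to $\rho$ by tightness and uniqueness, with uniformly bounded moments. The functions $\gamma_T^k$ converge locally uniformly and have a common polynomial bound. So (12) persists. Q.E.D.

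We now let a second, possibly larger, system try to reproduce the first. It may use the whole past of the noise and any measurable readout.

### C. Real-Time Rigidity Theorem

*Let $f$ be dissipative and chaotic. Let $Z'$ be the stationary solution of a fixed dissipative system*

$$dz'=g(z')\,dt+\Sigma'\,dB'$$

*on $R^{d'}$, where $\Sigma'$ is invertible and $B$ consists of the first $d$ coordinates of $B'$. Define the matrix $N$ by $N\Sigma'B'=\Sigma B$.*

*Suppose $Z_t=H(\theta_t\omega,Z_t')$ solves (1), where $H$ is measurable and depends on $\omega$ only through the past increments of $B'$. Then there is a constant vector $w$ such that*

$$\pi Z_t=\pi(NZ_t'+w),\qquad \pi Ng(z')=\pi f(Nz'+w)\quad\text{for all }z'. \tag{13}$$

*In particular, if $f$ is also irreducible, then a fixed field $g$ is real-time equivalent to $f$ in the Wiener environment if and only if $g(z)=f(z+w)$ for some $w$.*

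*Proof.* Replace $f$ by its core, $Z$ by $\pi Z$, and $N$ by $\pi N$. Then (12) holds. The process $Z$ is stationary and adapted, so its one-time law is $\rho$.

The plan is to show that $H$ cannot make use of the past noise. The conditional copy below resembles the bivariate uniqueness test of [1]. Repulsion between nearby trajectories is studied in [3].

*1) A conditional copy synchronizes.* Given $Z_0'$, draw $\tilde Z_0$ independently from the conditional law of $Z_0$. Keep the triple independent of future noise. Put $\tilde Z_t=\varphi_{0,t}\tilde Z_0$.

The variable $Z_0$ is a function of $Z_0'$ and the past increments. By martingale convergence, the bounded variable $\beta(Z_0)$, with $\beta$ from (10), is an $L^1$ limit of functions of $Z_0'$ and the increments on $[-t,0]$. Stationarity gives functions $H_t$ such that

$$E\big|\beta(Z_t)-H_t(Z_t',B'|_{[0,t]})\big|\to0.$$

Replacing $Z_t$ by $\tilde Z_t$ does not change the joint law in this expression. Hence $\beta(Z_t)-\beta(\tilde Z_t)\to0$ in probability. Both states have law $\rho$, and $\beta$ is continuous and injective. Therefore

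$$Z_t-\tilde Z_t\to0\quad\text{in probability.} \tag{14}$$

*2) The copy is equal from the start.* Suppose not. Then for some $\delta>0$ the event $G=\{\delta\le|Z_0-\tilde Z_0|\le1/\delta\}$ has positive probability. Take $T$ from (12). On $G$, let $v_j$ be the direction of $\tilde Z_{jT}-Z_{jT}$ and $l_j$ the logarithm of its length.

By (14),

$$l_{j+1}-l_j-\ln|D\varphi_{jT,(j+1)T}(Z_{jT})v_j|\to0$$

in probability on $G$. This difference is bounded by a multiple of

$$\int_{jT}^{(j+1)T}(1+|Z_t|+|\tilde Z_t|)^q\,dt,$$

which is bounded in $L^2$. So the convergence also holds in $L^1$. Conditioning at time $jT$ gives

$$E[1_G(l_{j+1}-l_j)]\ge E[1_G\gamma_T(Z_{jT})]-o(1).$$

Sum and use the ergodic theorem:

$$\liminf_{j\to\infty}\frac1jE[1_Gl_j]\ge P(G)\int\gamma_T\,d\rho>0.$$

But $l_j\le|Z_{jT}|+|\tilde Z_{jT}|$, which has bounded mean. This contradiction shows that $\tilde Z_0=Z_0$. A conditional law whose independent samples agree is a point mass. So $Z_t=F(Z_t')$ for a nonrandom function $F$.

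*3) The function is affine.* The noise cancels in the difference:

$$\frac{d}{dt}(Z_t-NZ_t')=f(Z_t)-Ng(Z_t').$$

Its increments have mean absolute value $O(t)$. The constancy lemma gives $F(z')-Nz'=w$ almost everywhere. The derivative therefore vanishes. The density of $Z_t'$ is positive and the fields are continuous, so (13) follows.

For the last assertion, take $H$ to be the inverse of the equivalence on the attractor. Here $N$ and $\pi$ are identities. Conversely, a translation is a real-time equivalence. Q.E.D.

### D. Hebbian Corollary

*Every Hebbian network is irreducible. In the Wiener environment, a chaotic Hebbian network is real-time equivalent to no other Hebbian network with the same graph, signal functions, and noise intensities.*

*Proof.* Let $W\ne0$ be invariant. Write $e_i,e_{ij}$ for the coordinate vectors. Suppose all vectors of $W$ had zero neuronal part. Then their synaptic parts $\mu$ would satisfy $\sum_{j\sim i}\mu_{ij}S_j(x_j)=0$ for all $x$ and $i$. This forces $\mu=0$. So some vector of $W$ has a nonzero neuronal component.

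The coefficient of $m_{ij}$ in $Df$ is $S_j'e_ie_j^T+S_i'e_je_i^T$. It preserves $W$. Since $S_j'$ is nonconstant, varying $x_j$ shows that $e_ie_j^T$ preserves $W$. By connectivity, $W$ contains every $e_i$. *This much also holds when all $\eta_{ij}=0$.*

The synaptic part of $Df\,e_i$ is $S_i'\sum_{j\sim i}\eta_{ij}S_je_{ij}$. Varying $x_j$ now puts $e_{ij}$ in $W$. So the network is irreducible.

Suppose a second network has field $f(z+w)$. Comparing the coefficients of $m_{ij}$ in (5) gives $S_j(x_j+w_j)=S_j(x_j)$, so $w_j=0$. Comparing derivatives with respect to $x_j$ then gives $w_{ij}=0$. Q.E.D.

## V. WEAK NOISE AND THE HEBBIAN STABILITY THEOREM

Which sign does the exponent take in a learning network? Weak noise keeps the state near stable equilibria most of the time, and trajectories contract there. Arguments of this type go back to [23]; see also [11]. Together with Section III, they remove the need to check how stable and unstable manifolds meet.

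### A. Hebbian Stability Theorem

*Consider a Hebbian network with $S_i'>0$ and noise matrix $\sigma\Sigma_0$. Suppose $Df$ is nonsingular at every equilibrium. Then the network is structurally stable for all sufficiently small $\sigma>0$. The equilibrium hypothesis holds for almost every input $I$, whatever the other parameters.*

*Proof.* At an equilibrium, (6) determines $m$ from $x$. Then (5) takes the form $I=\Gamma(x)$. By the Schur complement, $Df$ is nonsingular exactly when $D\Gamma$ is. Sard's theorem proves the last assertion. Under the hypothesis the equilibria are bounded and isolated, hence finite in number.

The Lyapunov function of [17], with our constants, is

$$L=-\sum_{ij}m_{ij}S_iS_j+\sum_i\int_0^{x_i}S_i'(s)(a_is-I_i)\,ds+\sum_{ij}\frac{b_{ij}m_{ij}^2/2-J_{ij}m_{ij}}{\eta_{ij}},$$

where each edge is counted once. We have $\nabla L=-Gf$, where $G$ is the positive diagonal matrix with entries $S_i'$ and $1/\eta_{ij}$. At an equilibrium, $Df=-G^{-1}D^2L$ has real eigenvalues. So each equilibrium is a sink or has a positive eigenvalue.

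The stationary laws $\rho_\sigma$ have uniformly bounded moments for $\sigma\le1$. Itô's formula gives

$$\int\langle Gf,f\rangle\,d\rho_\sigma=\frac{\sigma^2}{2}\int\operatorname{tr}(\Sigma_0\Sigma_0^TD^2L)\,d\rho_\sigma=O(\sigma^2). \tag{15}$$

So $\rho_\sigma$ concentrates on the equilibria.

Let $p$ be an equilibrium with left eigenvector $l$ and eigenvalue $\gamma>0$. Restrict $\rho_\sigma$ to a small ball about $p$, and rescale by $u=(z-p)/\sigma$. Near $p$, the integrand on the left of (15) is at least a positive multiple of $|z-p|^2$. So the rescaled measures have bounded second moments.

Any limit $\mu$ satisfies $\int\mathcal L_pF\,d\mu=0$ for smooth compactly supported $F$. Here $\mathcal L_p$ generates $du=Df(p)u\,dt+\Sigma_0\,dB$. The second-moment bound lets us remove a cutoff and take $F=\langle l,u\rangle^2$. But

$$\mathcal L_pF=2\gamma\langle l,u\rangle^2+|\Sigma_0^Tl|^2>0.$$

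Hence $\mu=0$. So $\rho_\sigma$ concentrates on the sinks.

Choose a smooth positive definite matrix $Q(z)$, constant outside a compact set. Near each sink, let it be constant and define a norm that $Df$ strictly contracts. By Itô's formula, the drift of $\frac12\ln\langle Q(z)v,v\rangle$ along a tangent vector is at most some $-\kappa<0$ on a neighborhood $U$ of the sinks. Elsewhere it is at most $C(1+|z|)$, uniformly for $\sigma\le1$. The martingale part has bounded integrand. Therefore

$$\lambda\le-\kappa\rho_\sigma(U)+C\int_{U^c}(1+|z|)\,d\rho_\sigma.$$

The right side tends to $-\kappa$. Apply the stochastic stability theorem. Q.E.D.

A network with many memories is thus equivalent, in weak noise, to a network with one. The number of memories is not an invariant of the noisy flow. It is the closeness of $h^k$ to the identity that preserves the network's geometry under small errors.

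## VI. SYNAPTIC NOISE AND THE HEBBIAN CHAOS THEOREM

Synaptic noise is additive in (6), but it multiplies the signals in (5). Its effect on the state depends on $S$. Its effect on tangent vectors depends on $S'$. A staircase signal can have small values and a large mean-squared slope.

Random shears then stretch vectors if there are enough directions, as in isotropic Brownian flows [19]. A different mechanism for chaos in additive noise appears in [6]. We use the perturbed test function method [25].

### A. Hebbian Chaos Theorem

*There is an additive signal Hebb RABAM with five neurons in each field, smooth signals with $S'>0$, and finite positive noise intensities, whose top exponent is positive. All sufficiently small fixed perturbations of it are chaotic. So structural stability is not dense among Hebbian networks.*

*Proof.* We first switch learning off, and restore it at the end. Below, $C$ denotes constants independent of the small parameters $\delta$ and $\varepsilon$. We choose $\delta$ first. The symbol $o(1)$ refers to $\varepsilon\to0$ at fixed $\delta$.

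*1) The signal.* Choose smooth, even, nonnegative functions $p,\alpha$ supported in $[-1,1]$, with $\int p^2=1$ and $\sum_k\alpha(x-k)=1$. Let $S(0)=0$ and

$$S'(x)=\frac2\delta\sum_kp\Big(\frac{x-k\delta}{\delta^3}\Big),\qquad \chi(x)=\sum_k\alpha\Big(\frac x\delta-k\Big),$$

where these two sums run over $|k|\le80/\delta+2$. Then $\chi=1$ on $[-80,80]$, and

$$|S|\le C\delta,\quad S'\le\frac C\delta,\quad \int S'\le C\delta,\quad \int S'^2\le C,\quad \int|S''|\le\frac C{\delta^2}. \tag{16}$$

The $k$th bumps of $S'^2$ and $4\chi$ both have mass $4\delta$ and are even about $k\delta$. Integrating their differences twice gives a smooth function $\phi$, supported in $[-81,81]$, with

$$\phi''=4\chi-S'^2,\qquad|\phi'|\le C\delta,\qquad|\phi|\le C\delta^2. \tag{17}$$

*2) Fast synapses.* Use the complete bipartite graph with five vertices on each side. Give every neuron the signal $S$, and set

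$$a_i=1,\quad I=J=\eta=0,\quad\sigma_i=\sqrt2,\quad b_{ij}=\varepsilon^{-2},\quad\sigma_{ij}=\sqrt2\,\varepsilon^{-2}.$$

In the stationary state, the variables $\zeta_e=\varepsilon m_e$ on the edges $e=ij$ are standard Gaussian. A tangent vector with zero synaptic part keeps that form. Write $\xi$ for its neuronal part and $u=\xi/|\xi|$.

The generator of $(x,\xi,\zeta)$ is $\mathcal L^\varepsilon=\varepsilon^{-2}\mathcal O+\varepsilon^{-1}X+\mathcal L_0$, where

$$\mathcal O=\sum_e(\partial_{\zeta_e}^2-\zeta_e\partial_{\zeta_e}),\qquad \mathcal L_0=\sum_k(\partial_{x_k}^2-x_k\partial_{x_k}-\xi_k\partial_{\xi_k}),$$

$$X=\sum_e\zeta_eX_e,\qquad X_{ij}=S_j\partial_{x_i}+S_i\partial_{x_j}+S_j'\xi_j\partial_{\xi_i}+S_i'\xi_i\partial_{\xi_j}.$$

Put $\bar{\mathcal L}=\mathcal L_0+\sum_eX_e^2$. For $F(x,\xi)$, put $\hat F=F+\varepsilon XF+\frac12\varepsilon^2X^2F$. Since $\mathcal OXF=-XF$ and $\frac12\mathcal OX^2F=\sum_eX_e^2F-X^2F$,

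$$|\mathcal L^\varepsilon\hat F-\bar{\mathcal L}F|\le C_{F,\delta}\,\varepsilon(1+|\zeta|^3). \tag{18}$$

This bound holds for each $F$ below. In each case $X_eF$ is a smooth function of $(x,u)$ that does not vary with $x_k$ when $|x_k|$ is large.

*3) The stationary activations.* For a function of one activation,

$$\bar{\mathcal L}F(x_k)=\Big(1+\sum_{l\sim k}S_l^2\Big)F''+\Big(-x_k+S_k\sum_{l\sim k}S_l'\Big)F'.$$

If $F''$ has compact support, (18) shows that the stationary mean of this expression is $o(1)$.

First take $F$ even, with $0\le F''\le2$ and $F'=\operatorname{sgn}x$ for $|x|\ge1$. This gives

$$E|x_k|\le3+C\delta^2+C\delta\sum_lES_l'+o(1). \tag{19}$$

By (16), $E|x_k|\le C+o(1)$. Next take $F''=\psi\ge0$, smooth with compact support, and $|F'|\le\int\psi$. This gives

$$E\psi(x_k)\le C\int\psi+o(1). \tag{20}$$

Use (20) with $\psi=S'$ in (19). Then $E|x_k|\le4$ for small $\delta$ and $\varepsilon$. By Markov's inequality, all ten activations lie in $[-80,80]$ with probability at least $1/2$.

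*4) Growth of tangent vectors.* Direct differentiation gives $X_{ij}\ln|\xi|=(S_i'+S_j')u_iu_j$ and

$$\begin{aligned}X_{ij}^2\ln|\xi|={}&(S_i''S_j+S_iS_j'')u_iu_j+(S_i'+S_j')(S_i'u_i^2+S_j'u_j^2)\\&-2(S_i'+S_j')^2u_i^2u_j^2.\end{aligned}$$

Let $r=\sum_kS_k'^2u_k^2$. Each neuron has five neighbors and $S'\ge0$, so the middle terms sum to at least $5r$. The last terms sum to at least $-4r$. Thus

$$\bar{\mathcal L}\ln|\xi|\ge-1+r+\sum_{ij}(S_i''S_j+S_iS_j'')u_iu_j. \tag{21}$$

Now use the test function

$$U=\ln|\xi|-\sum_{ij}S_iS_ju_iu_j+\sum_k\phi(x_k)u_k^2.$$

The Laplacian in $\mathcal L_0$, applied to the first correction, cancels the sum in (21). Applied to the second, it replaces $r$ by $4\sum_k\chi(x_k)u_k^2$.

To bound the other terms, put $s_1=\sum_kS_k'$ and $s_2=\sum_k|S_k''|$. The drift in $\mathcal L_0$ contributes at most $C\delta(1+s_1)$ in absolute value. Each summand of the corrections is a product $F(x)G(u)$, with $G$ bounded. By (16) and (17),

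$$|F|\le C\delta^2,\qquad|X_eF|\le C\delta^2(1+s_1),\qquad|X_e^2F|\le C\delta^2(1+s_1^2+\delta s_2),$$

$$|X_eG|\le Cs_1,\qquad|X_e^2G|\le C(s_1^2+\delta s_2).$$

The product rule now yields

$$\bar{\mathcal L}U\ge-1+4\min_k\chi(x_k)-C\delta-C\sum_k\big(\delta S_k'+\delta^2S_k'^2+\delta^3|S_k''|\big).$$

The right side depends only on $x$. By (16), the function in parentheses has a smooth compactly supported majorant with integral $O(\delta)$. Start $(x,\zeta)$ in its stationary law. Then (18), (20), and the probability bound in step 3 give, at all times,

$$E\mathcal L^\varepsilon\hat U\ge-1+2-C\delta-o(1)\ge\tfrac12.$$

Fix $\delta$ and $\varepsilon$ for which this holds. The difference $\hat U-\ln|\xi|$ is bounded by a multiple of $1+|\zeta|^2$. Itô's formula therefore gives $E\ln|\xi_t|\ge t/2-O(1)$. The neuronal subspace has positive exponent.

*5) Restoring learning.* By the proof of the Hebbian corollary, every nonzero invariant subspace contains the neuronal subspace. So the expansion lemma applies, and (12) persists under small fixed perturbations. Make all $\eta_{ij}$ slightly positive and add a small positive multiple of the logistic function to $S$. The resulting RABAM satisfies (12), as do its small fixed perturbations. The stochastic stability theorem completes the proof. Q.E.D.

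We may also move the input slightly so that all equilibria are nondegenerate. The resulting network converges without noise. It is structurally stable when its noise is scaled down far enough. At the noise level constructed above it is chaotic and rigid.

## VII. CONCLUSIONS

For dissipative, saturating systems with nondegenerate additive noise, structural stability is the same as a negative top exponent. For a given noise, all stable systems form one equivalence class. Each irreducible chaotic system is alone in its real-time class, apart from translations.

For the engineer, this separates two responses to component error. With a negative exponent, a small error only deforms the trajectories slightly. With a positive exponent, a Hebbian network with one wrong input cannot be matched to its design by a real-time equivalence, even with a complete record of past noise.

For learning theory, the stochastic calculus does replace transversality when noise is weak and equilibria are nondegenerate. A Lyapunov function for the noise-free network does not protect it at every finite noise level.

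The results have limits. Equivalences preserve the clock and the noise path. The proofs do not estimate the size of the stable neighborhood. We have not shown that fixed perturbations suffice at exponent zero, or that rigidity extends to equivalences that see the future. The chaotic example uses staircase signals and fast synapses, and does not settle the case of logistic signals with slow learning.

## REFERENCES

[1] D. Aldous and A. Bandyopadhyay, "A survey of max-type recursive distributional equations," *Ann. Appl. Probab.*, vol. 15, 2005.

[2] L. Arnold, *Random Dynamical Systems*. Berlin: Springer, 1998.

[3] P. H. Baxendale and D. W. Stroock, "Large deviations and stochastic flows of diffeomorphisms," *Probab. Theory Related Fields*, vol. 80, 1988.

[4] M. Biskamp, "Pesin's formula for random dynamical systems on $R^d$," *J. Dynam. Differential Equations*, vol. 26, 2014.

[5] H. Brezis, "How to recognize constant functions. Connections with Sobolev spaces," *Russian Math. Surveys*, vol. 57, 2002.

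[6] D. Chemnitz and M. Engel, "Positive Lyapunov exponent in the Hopf normal form with additive noise," *Commun. Math. Phys.*, vol. 402, 2023.

[7] E. A. Coayla-Teran, S.-E. A. Mohammed, and P. R. C. Ruffino, "Hartman–Grobman theorems along hyperbolic stationary trajectories," *Discrete Contin. Dyn. Syst.*, vol. 17, 2007.

[8] M. A. Cohen and S. Grossberg, "Absolute stability of global pattern formation and parallel memory storage by competitive neural networks," *IEEE Trans. Syst., Man, Cybern.*, vol. SMC-13, 1983.

[9] N. D. Cong, *Topological Dynamics of Random Dynamical Systems*. Oxford: Clarendon, 1997.

[10] H. Crauel and F. Flandoli, "Additive noise destroys a pitchfork bifurcation," *J. Dynam. Differential Equations*, vol. 10, 1998.

[11] F. Flandoli, B. Gess, and M. Scheutzow, "Synchronization by noise," *Probab. Theory Related Fields*, vol. 168, 2017.

[12] H. Furstenberg and Y. Kifer, "Random matrix products and measures on projective spaces," *Israel J. Math.*, vol. 46, 1983.

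[13] S. Hayashi, "Connecting invariant manifolds and the solution of the $C^1$ stability and $\Omega$-stability conjectures for flows," *Ann. of Math.*, vol. 145, 1997.

[14] J. Hess and Q. Morris, "Associative memory and generative diffusion in the zero-noise limit," arXiv:2506.05178, 2025.

[15] P. Imkeller and B. Schmalfuss, "The conjugacy of stochastic and random differential equations and the existence of global attractors," *J. Dynam. Differential Equations*, vol. 13, 2001.

[16] R. Khasminskii, *Stochastic Stability of Differential Equations*, 2nd ed. Berlin: Springer, 2012.

[17] B. Kosko, "Unsupervised learning in noise," *IEEE Trans. Neural Networks*, vol. 1, no. 1, 1990.

[18] F. Ledrappier and L.-S. Young, "Entropy formula for random transformations," *Probab. Theory Related Fields*, vol. 80, 1988.

[19] Y. Le Jan, "On isotropic Brownian motions," *Z. Wahrsch. Verw. Gebiete*, vol. 70, 1985.

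[20] P.-D. Liu, "Random perturbations of Axiom A basic sets," *J. Statist. Phys.*, vol. 90, 1998.

[21] P.-D. Liu and M. Qian, *Smooth Ergodic Theory of Random Dynamical Systems*, Lecture Notes in Mathematics, vol. 1606. Berlin: Springer, 1995.

[22] R. Mañé, "A proof of the $C^1$ stability conjecture," *Publ. Math. IHÉS*, vol. 66, 1988.

[23] F. Martinelli and E. Scoppola, "Small random perturbations of dynamical systems: Exponential loss of memory of the initial condition," *Commun. Math. Phys.*, vol. 120, 1988.

[24] J. Palis and S. Smale, "Structural stability theorems," in *Global Analysis*, Proc. Sympos. Pure Math., vol. 14, 1970.

[25] G. C. Papanicolaou, D. W. Stroock, and S. R. S. Varadhan, "Martingale approach to some limit theorems," in *Papers from the Duke Turbulence Conference*, 1977.

[26] D. Ruelle, "Ergodic theory of differentiable dynamical systems," *Publ. Math. IHÉS*, vol. 50, 1979.
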